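# The Optimal Cost of Cold Tempering: Higher Order QuanTA and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tempering can be accelerated by transforming the state whenever the temperature changes. The QuanTA algorithm of Tawn and Roberts does this by rescaling about the nearest mode, and it gains most at cold temperatures. This paper determines how much can be gained there by any transformation, or by any other gradient-free method. The target is $\pi\propto e^{-\beta H}$ on $\mathbb R^d$, with $\beta\gtrsim d$, known mode points, and $s\ge3$ bounded derivatives near them. No product structure is assumed. Put $\sigma_j^2=d(d/\beta)^{j-2}$. A hierarchy of algorithms QuanTA($j$), $3\le j\le s$, is introduced. For $\beta\le d^{(s-1)/(s-2)-\delta}$, QuanTA($j$) uses $\mathcal O(\sigma_j)$ temperature levels and relaxes in $\mathcal O(\sigma_j^4)$ density evaluations. The hierarchy is optimal: the minimax number of evaluations needed to estimate the modal weights to accuracy $\epsilon\ge d^{-\mathcal O(1)}$ is, up to constant factors,
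$$\min_{3\le j\le s}\big\{d^{\,j-1}+\sigma_j^4\epsilon^{-2}\big\}.$$
It follows that no transport map learned from polynomially many evaluations can reduce the number of levels below order $\sigma_s$. With gradients, order $\sigma_s^2\epsilon^{-2}$ queries remain necessary.

## 1 Introduction

Consider a multimodal density $\pi\propto e^{-\beta H}$ on $\mathbb R^d$. In Bayesian problems $\beta$ plays the role of the sample size. Even after the modes have been located, it is hard to visit them in the right proportions, because modes of slightly different shape hardly overlap in high dimension.

The usual remedy is simulated or parallel tempering, [15], [9]. These methods need temperature spacings of order $d^{-1/2}$, [3], and they can distort the modal weights exponentially, [24]. Tawn and Roberts [22] proposed QuanTA, which rescales the state about its mode at each change of temperature. For product targets they showed that the spacings remain of order $d^{-1/2}$, but grow faster with $\beta$ than those of ordinary tempering.

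The annealed leap-point sampler, [21], combines this move with weight preservation, [23], and jumps between modes at a very cold level. Its complexity was derived in [19] for product modes with instantaneous local mixing. Polynomial bounds for a reweighted version on general targets are given in [13]. Learned transformations have also been proposed, e.g. [25].

This leaves open how good a transformation can be. The closest lower bound, [8], shows that normalising a well-conditioned log-concave density takes $d^{1-o(1)}\epsilon^{-2+o(1)}$ queries. A nearly quadratic bound is known for volumes of convex bodies, [18]. Neither describes the gain from cooling.

This paper answers the question for smooth non-degenerate modes with $\beta\gtrsim d$. There are two main results. Theorem 1 bounds the relaxation time of a hierarchy of algorithms whose first member uses the QuanTA rescaling. The cost of the within temperature moves is included. Theorem 2 shows that this hierarchy is optimal, up to a constant factor, among all algorithms that evaluate the density. Two further results cover the number of levels (Corollary 1) and gradient queries (Theorem 3).

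The lower bound rests on a simple observation. Adding a weak Gaussian random field of variance $v$ to the log-density of a mode multiplies the mass of that mode by about $e^{v/2}$. An algorithm that finds the weights must therefore find $v$ to *additive* accuracy $\epsilon$. However the evaluation points are chosen, this takes order $v^2/\epsilon^2$ evaluations. The smoothness constraint allows $v$ to be as large as order $\sigma_s^2$.

Section 2 reviews transformed swap moves. Section 3 constructs the higher order transformation and Section 4 presents the algorithm, whose set-up is described in Section 5. Section 6 states the results and Section 7 illustrates them. Proofs are given in the Appendix.

## 2 Tempering with Transformed Swap Moves

Let $p$ and $q$ be the distributions at adjacent levels and let $g$ be a diffeomorphism. The transformed swap proposes $(x,y)\to(g^{-1}(y),g(x))$ and accepts by the Metropolis–Hastings rule. Its stationary acceptance rate is
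$$1-\|g_\#p\otimes q-q\otimes g_\#p\|_{TV}.$$
This is at most the *overlap* of $g_\#p$ and $q$, meaning the total mass of $g_\#p\wedge q$, and at least the square of the overlap.

Near a mode point $\mu$, QuanTA moves from inverse temperature $\beta$ to $\beta'$ by
$$g(x)=\mu+(\beta/\beta')^{1/2}(x-\mu).\tag{1}$$
As in [21], the schedule used here runs from the target towards colder levels. It ends at $\beta'=\infty$, where every standardised mode equals $\gamma=N(0,I_d)$ and the chain can change mode freely.

## 3 Higher Order Modal Rescaling

### 3.1 A Motivating Calculation

Fix a mode point $\mu$ and an order $j\ge3$. Let $\Sigma$ be the inverse Hessian of $H$ at $\mu$, and write
$$V(x):=H(\mu+\Sigma^{1/2}x)-H(\mu)=\tfrac12|x|^2+\sum_{k=3}^{j-1}V_k(x)+R(x),\tag{2}$$
where $V_k$ is the Taylor term of degree $k$. In the algorithm, $\Sigma$ and the $V_k$ are the finite difference approximations of Section 5, and (2) defines $R$.

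At inverse temperature $d/t^2$ the natural variable is $z=\sqrt d\,x/t$. The term $V_k$ contributes $d\,t^{k-2}V_k(z/\sqrt d)$ to the negative log-density. On the typical set its Lipschitz constant is $\mathcal O(\sqrt d\,t^{k-2})$. At the target temperature this motivates the definitions
$$\rho=\sqrt{d/\beta},\qquad \sigma_k=\sqrt d\,\rho^{k-2}\quad(k\ge2).$$
Ordinary tempering pays for fluctuations of size $\sigma_2=\sqrt d$. The rescaling (1) removes the quadratic term and leaves $\sigma_3$. Removing every term of degree below $j$, together with the Jacobian terms this creates, should leave $\sigma_j$.

### 3.2 The Transformation

Gaussianising a Laplace-type density by polynomial changes of variable, with dimension-free control, is an idea of Katsevich and Katsevich [11]. The following version is convenient for varying the temperature. For polynomial vector fields $F_m$, put
$$S_t(u)=u+\sum_{m=1}^{j-3}t^mF_m(u),$$
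$$\Psi(u,t)=\tfrac12|S_t(u)|^2+\sum_{k=3}^{j-1}t^{k-2}V_k(S_t(u))-\tfrac1d\log\det DS_t(u).$$
For $1\le m\le j-3$, the coefficient of $t^m$ in $\Psi$ is $\mathcal DF_m+Q_m$. Here $\mathcal DF=u\cdot F-d^{-1}\operatorname{div}F$, and $Q_m$ is a polynomial determined by the $V_k$ and $F_1,\dots,F_{m-1}$.

If $Q$ is homogeneous of degree $k\ge1$, then
$$\mathcal D(\nabla Q/k)=Q-\Delta Q/(kd).\tag{3}$$
The last term has degree $k-2$. Repeated use of (3) therefore gives an $F_m$ for which $\mathcal DF_m+Q_m$ is a constant $\lambda_m$. Choose the $F_m$ successively in this way and put $\lambda(t)=\sum_m\lambda_mt^m$. For example,
$$F_1=-\tfrac13\nabla V_3-\tfrac1{3d}\nabla\Delta V_3 .$$

## 4 The QuanTA($j$) Algorithm

Let $L=\lceil\sigma_j\rceil+1$. For $1\le l\le L$ define
$$\rho_l=\rho\,(l/L)^{1/(j-2)},\qquad \beta_l=d/\rho_l^2 .$$
Thus $\beta_L=\beta$, and level $0$ represents $\beta_0=\infty$. Let $\chi(u)\in[0,1]$ be a fixed smooth function of $|u|$, equal to $1$ for $|u|\le2$ and to $0$ for $|u|\ge3$.

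Index the objects of Section 3 by the mode $a\in\{1,\dots,K\}$. With $u=z/\sqrt d$, define
$$T_{a,l}(z)=\mu_a+\rho_l\Sigma_a^{1/2}S_{a,\rho_l}(u),$$
$$W_{a,l}(z)=\chi(u)\Big[\beta_l\{H(T_{a,l}(z))-H(\mu_a)\}-\log\det DS_{a,\rho_l}(u)-\tfrac12|z|^2-d\lambda_a(\rho_l)\Big],$$
$$\zeta_{a,l}=(2\pi/\beta_l)^{d/2}(\det\Sigma_a)^{1/2}\exp\{-\beta_lH(\mu_a)-d\lambda_a(\rho_l)\}.$$
Set $W_{a,0}=0$, $Z_{a,l}=\gamma(e^{-W_{a,l}})$ and $\nu_{a,l}=e^{-W_{a,l}}\gamma/Z_{a,l}$.

Section 5 supplies estimates $\hat Z_{a,l}$, with $\hat Z_{a,0}=1$. Let $\hat w$ be the probability vector with $\hat w_a\propto\zeta_{a,L}\hat Z_{a,L}$. Let $p_0=p_L=1$, and $p_l=1/L$ otherwise. QuanTA($j$) is a simulated tempering chain with invariant distribution
$$\Pi(a,l,dz)\propto p_l\,\hat w_a\,\hat Z_{a,l}^{-1}\,e^{-W_{a,l}(z)}\gamma(dz).\tag{4}$$

**Initialisation:** take $l=0$, $a\sim\hat w$ and $z\sim\gamma$.

**Running the chain:** with probability $1/2$ do nothing. Otherwise choose one of the following three moves uniformly.

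- ***Within temperature.*** Let $J$ be the least positive integer with $L^{2^{J-1}}\ge d$. Choose $h$ uniformly from $h_i=c_1L^{-2^i}$, $0\le i<J$, where $c_1$ is a small constant. Make the Crank–Nicolson proposal, [7], $z'=\sqrt{1-h^2}\,z+h\xi$ with $\xi\sim\gamma$. Accept with probability $1\wedge e^{W_{a,l}(z)-W_{a,l}(z')}$.
- ***Temperature change.*** Propose $l\pm1$ with equal probability, keeping $(a,z)$ fixed. Accept by the Metropolis rule for (4).
- ***Mode change.*** If $l=0$, redraw $a\sim\hat w$.

Whenever $l=L$, output $T_{a,L}(z)$.

Each move is $\Pi$-reversible and needs at most one new evaluation of $H$. In the original coordinates a temperature change applies $T_{a,l'}\circ T_{a,l}^{-1}$. For $j=3$ this is exactly (1).

## 5 Estimating the Local Quantities

**Derivatives.** Use forward differences of mesh $\tau$ at $\mu_a$ for all partial derivatives of orders $2$ to $j-1$. This takes $\binom{d+j-1}{j-1}$ evaluations. Each difference quotient is an average of the corresponding derivative over points within $j\tau$ of $\mu_a$. Under assumption (A1) below its error is therefore at most $Mj\tau$. Taking $\tau=\rho_1^j/(Mjd^j)$ makes every tensor accurate to $\rho_1^j$ in operator norm.

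**Level weights.** As in [13], these are estimated for each mode separately. Start from $z\sim\gamma$. For $l=0,\dots,L-1$ in turn, continue for $2n$ steps with the lazy version of the within temperature kernel at level $l$. Here $n=\lceil C_2J^2L^3\rceil$ for a large constant $C_2$. Estimate $Z_{a,l+1}/Z_{a,l}$ by averaging $e^{W_{a,l}-W_{a,l+1}}$ over the last $n$ steps. Products of these ratios give the $\hat Z_{a,l}$.

## 6 Optimality of QuanTA($j$) in High Dimensions

### 6.1 The Setup and Assumptions

Fix integers $s\ge3$ and $K\ge2$, and a constant $M\ge2$. All tensor norms are Euclidean operator norms. A target $\pi\propto e^{-\beta H}$ with mode points $\mu_1,\dots,\mu_K$ is *admissible* if the following hold.

**(A1)** The unit balls $B_a$ about the $\mu_a$ are disjoint, and $\nabla H(\mu_a)=0$. On each $B_a$, the function $H$ is $C^s$, with $\nabla^2H\succeq M^{-1}I$ and $\|\nabla^kH\|\le M$ for $2\le k\le s$.

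**(A2)** $\pi(B_1\cup\dots\cup B_K)\ge1-e^{-d}$.

An algorithm is told $\beta$ and the mode points. It may be randomised and adaptive, and it may do unlimited exact computation between queries. It *succeeds* if, for every admissible target, it estimates all the weights $w_a=\pi(B_a)$ to within $\epsilon$ with probability at least $2/3$.

Let $N_0(\epsilon)$ be the least query budget of a successful algorithm whose queries return $H(x)$. Define $N_1(\epsilon)$ in the same way when queries also return $\nabla H(x)$, wherever it exists.

Fix $A>0$. Throughout,
$$\beta\ge C_0d,\qquad d^{-A}\le\epsilon\le1/(20K),\tag{5}$$
where $C_0=C_0(s,K,M)$ is sufficiently large. The positive constants $c$ and $C$, and those implied by $\asymp$, depend only on $s,K,M,A$ and, where they appear, $\delta$ and $\alpha$. The dimension is assumed to exceed such a constant.

### 6.2 Complexity Results and Interpretation

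**Theorem 1 (Mixing of QuanTA($j$)).** *Let $3\le j\le s$ and let $\pi$ be admissible. The set-up in Section 5 uses at most $C(d^{j-1}+J^2L^4)$ evaluations of $H$. With probability at least $0.99$, the resulting chain has spectral gap at least*
$$c\,J^{-2}L^{-4}$$
*and satisfies $\Pi(l=0)\ge c$ and $\Pi(l=L)\ge c$. Under $\Pi(\cdot\mid l=L)$, the law of the output is within $Ce^{-cd}$ of $\pi$ in total variation.*

Here $L\asymp1+\sigma_j$. The factor $J$ is bounded whenever $\sigma_j$ exceeds a fixed positive power of $d$, and it is always $\mathcal O(\log\log d)$.

*Proof.* See Section 9.1. Lemma 1 controls the residuals $W_{a,l}$, and Lemma 2 treats the within temperature moves. Lemma 3 analyses the set-up, and Lemma 4 assembles the spectral gap. ∎

**Theorem 2 (The Minimax Cost).** *Fix $\delta>0$. Suppose that (5) holds and that $\beta\le d^{(s-1)/(s-2)-\delta}$. Then*
$$N_0(\epsilon)\;\asymp\;\min_{3\le j\le s}\Big\{d^{\,j-1}+\frac{d^2}{\epsilon^2}\Big(\frac d\beta\Big)^{2j-4}\Big\}.\tag{6}$$
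*The upper bound is attained by QuanTA($j$) with the minimising $j$. For $\delta=0$ it holds with an additional factor $(\log\log d)^2$. The lower bound holds under (5) alone.*

*Proof.* See Section 9.3. The upper bound follows from Theorem 1. The lower bound follows from Lemma 6, which hides the weight of a mode in the variance of a random polynomial. ∎

*Remark 1:* For $s=3$ the cost is $d^2+d^4/(\beta\epsilon)^2$, and it is attained with the rescaling (1). Tawn and Roberts suggested that this rescaling is the natural move at very cold levels. For modes with a Lipschitz Hessian, no gradient-free method improves on it by more than a constant factor.

*Remark 2:* Suppose that, on every admissible target, a gradient-free sampler has polynomial training and burn-in cost. Suppose also that $n$ further evaluations give the weights with mean squared error at most $\tau_*/n+Ce^{-cd}$. Taking $\epsilon$ to be a sufficiently high inverse power of $d$ in (6) shows that $\tau_*\ge c\sigma_s^4$. In the range of Theorem 2, $\sigma_s^4$ is thus the optimal cost per effective sample.

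*Remark 3:* Formula (6) also holds for estimating $\int e^{-\beta H}$ to relative error $\epsilon$. The targets in Lemma 5 separate this integral just as they separate the weights. For the upper bound, use
$$\sum_a\zeta_{a,L}Z_{a,L}=\frac{\Pi(l=L)}{\Pi(l=0)}\sum_a\zeta_{a,L}\hat Z_{a,L}.$$

*Remark 4:* Lemma 1 and (7) imply that $(T_{a,L})_\#\gamma$ is within $C\sigma_j+Ce^{-cd}$ of $\pi(\cdot\mid B_a)$ in total variation. For even $j$, the bound obtained in [11] from the same derivatives, under somewhat weaker assumptions, is of order $\sqrt d\,\sigma_j$.

#### 6.2.1 Other Transformations and Gradient Information

A *ladder of length $m$* consists of inverse temperatures $\beta_1'>\dots>\beta_m'=\beta$ and diffeomorphisms $g_{a,i}$ of $\mathbb R^d$. Put $\pi_{a,0}=\gamma$ and $\pi_{a,i}\propto e^{-\beta_i'H}\mathbf 1_{B_a}$. Call the ladder *$\alpha$-efficient* if, for all $a$ and $i$, the swap between $\pi_{a,i-1}$ and $\pi_{a,i}$ using $g_{a,i}$ has acceptance rate at least $\alpha$.

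**Corollary 1 (No Shorter Ladder Can Be Learned).** *Let $\beta$ be as in Theorem 2, with $\delta>0$, and fix $\alpha>0$. Suppose that, on every admissible target, a procedure makes at most $d^A$ evaluations and with probability at least $0.9$ returns an $\alpha$-efficient ladder of length at most $m$. Then $m\ge c\sigma_s$.*

*Proof.* See Section 9.3. A shorter ladder would give an estimator that contradicts Theorem 2. ∎

The maps may depend on the training data in any way. When $\beta\asymp d$, the corollary says that order $\sqrt d$ levels are unavoidable for every fixed degree of smoothness.

**Theorem 3 (Gradient Queries and Very Cold Targets).** *Under (5),*
$$N_0(\epsilon)\ge N_1(\epsilon)\ge c\,\sigma_s^2\epsilon^{-2}.$$
*If $\beta\ge d^{(s-1)/(s-2)}$, then also $N_0(\epsilon)\le C(d^{s-1}+\sigma_s^2\epsilon^{-2})$.*

*Proof.* The lower bound is Lemma 7. For the upper bound take $j=s$ and note that $\sigma_s\le1$. By Lemma 1 and (7), the relative variance of $e^{-W_{a,L}}$ under $\gamma$ is at most $C\sigma_s^2$. Estimate $Z_{a,L}$ from $\lceil C\sigma_s^2\epsilon^{-2}\rceil$ independent draws, multiply by $\zeta_{a,L}$, and normalise. ∎

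*Remark 5:* The preprint [17] states that, for every $\eta>0$, $C_\eta D^\eta$ first-order queries suffice to sample to total variation error $1/10$ from a $C^2$ potential on $\mathbb R^D$ with known minimiser and Hessian between $I$ and $2I$. Granting this, the exponent in Theorem 3 is also sharp for long runs when $\sigma_s\ge1$.

To see this, take $j=s$ and apply that sampler, after rescaling, to the product of $\lceil CL\epsilon^{-2}\rceil$ copies of every $\nu_{a,l}$. A known minimiser is arranged by gradient descent followed by a negligible linear tilt. Estimating the successive ratios $Z_{a,l+1}/Z_{a,l}$ then gives $N_1(\epsilon)\le Cd^{s-1}+\sigma_s^2\epsilon^{-2}d^{o(1)}$. Nothing else in this paper relies on [17].

## 7 An Example and the Computational Cost

For $\beta=d^{5/4}$ and $s=6$, Theorem 1 gives the following orders.

| Algorithm | Set-up | Levels | Evaluations per effective sample |
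|---|---|---|---|
| QuanTA(3) | $d^2$ | $d^{3/8}$ | $d^{3/2}$ |
| QuanTA(4) | $d^3$ | $d^{1/4}$ | $d$ |
| QuanTA(5) | $d^4$ | $d^{1/8}$ | $d^{1/2}$ |
| QuanTA(6) | $d^5$ | $1$ | $(\log\log d)^2$ |

In general it pays to move from order $j$ to order $j+1$ once more than about $d^j/\sigma_j^4$ effective samples are wanted. Theorem 2 shows that no scheme for partly learning the next derivative does better in the worst case.

These counts concern evaluations of the target. The remaining arithmetic is polynomial in $d$, but for $j\ge4$ it involves tensors and a determinant at every step. The higher orders are therefore most relevant when the target is expensive to evaluate.

## 8 Conclusion and Further Work

For smooth modes at cold temperatures, the long-run cost is governed by $\sigma_s=d^{(s-1)/2}\beta^{-(s-2)/2}$. While $\sigma_s$ is polynomially large, the optimal number of levels is of order $\sigma_s$ and the optimal gradient-free cost per effective sample is of order $\sigma_s^4$. Tempering ceases to be needed at $\beta\asymp d^{(s-1)/(s-2)}$.

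These are worst-case results, and structured targets such as products can be easier. They also assume that the modes have been found. The analogue of (6) for gradient queries, including the cost of set-up, remains open.

## 9 Appendix

Two groups of standard facts are used. First, let $\nu$ have a potential with Hessian at least $I/2$, and let $g$ be $\ell$-Lipschitz. Then, by [4] and [5],
$$\operatorname{Var}_\nu g\le2\ell^2,\qquad \nu(e^{g-\nu g})\le e^{\ell^2},\qquad \nu(g-\nu g>x)\le e^{-x^2/(4\ell^2)}.\tag{7}$$
Moreover, with $\Phi$ the standard Gaussian CDF, the open $r$-neighbourhood $E^r$ of a set $E$ satisfies
$$\nu(E^r)\ge\Phi\big(\Phi^{-1}(\nu(E))+r/\sqrt2\big).\tag{8}$$

Second, a reversible kernel with conductance $\varphi$ has spectral gap at least $\varphi^2/8$, [12]. A lazy reversible kernel with gap $\theta$ contracts mean-zero functions in $L^2$ by the factor $1-\theta$. Its stationary $n$-step average of $f$ has variance at most $2\operatorname{Var}(f)/(n\theta)$.

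### 9.1 Proof of Theorem 1

The mode index is omitted in Lemmata 1–3. The set $\{|z|\le2\sqrt d\}$ is called the *core*.

**Lemma 1 (Size of the Residual).**

1. *$W_l$ vanishes for $|z|\ge3\sqrt d$, and $\|\nabla^kW_l\|\le C\sigma_jd^{(1-k)/2}$ for $0\le k\le3$. In particular $|W_l|\le d/100$ and $\|\nabla^2W_l\|\le1/100$.*
2. *$W_l-W_{l-1}$ is $C$-Lipschitz. Each of $\nu_{l-1}$ and $\nu_l$ has a density of $L^2$ norm at most $C$ with respect to the other. Their overlap is at least $c$.*
3. *For $l\ge1$, $T_l$ maps the core injectively into $B$, and pulls $e^{-\beta_lH}dx$ back to $\zeta_le^{-W_l}\gamma$ there. The core has $\nu_l$-probability at least $1-e^{-cd}$. Its image has probability at least $1-e^{-cd}$ under the law proportional to $e^{-\beta_lH}\mathbf 1_B$.*

*Proof.* Call a scalar, vector or matrix polynomial *tame* if its degree and its supremum norm on the unit ball are bounded in terms of $s$ and $M$. The homogeneous parts and derivatives of a tame polynomial are bounded in the same way on any fixed ball. This follows by restricting to lines, using equivalence of norms for univariate polynomials, and polarising.

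Sums, products and compositions preserve tameness. So does the normalised trace, since $|d^{-1}\operatorname{tr}X|\le\|X\|$. The $V_k$ are tame. By induction and (3), so are all the $Q_m$ and $F_m$.

Hence there is $t_0=t_0(s,M)>0$ such that, for $|u|\le3$ and $|t|\le t_0$,
$$|S_t(u)-u|+\|DS_t(u)-I\|\le C|t|\le1/10.\tag{9}$$
On this region every derivative of $\Psi$ of fixed order is bounded by a constant. For the determinant term, this holds because its derivatives are sums of normalised traces of products of $(DS_t)^{-1}$ and derivatives of $DS_t$. By construction, $\Psi-|u|^2/2-\lambda(t)$ and its first $j-3$ derivatives in $t$ vanish at $t=0$, for every $u$.

Taylor's theorem and the accuracy of the differences give
$$\|\nabla^kR(x)\|\le C(|x|+\rho_1)^{j-k},\qquad0\le k\le3 .$$
Put
$$\psi(u,t)=\Psi(u,t)-|u|^2/2-\lambda(t)+t^{-2}R(tS_t(u)).$$
Apply Taylor's theorem in $t$ to the first three terms and the chain rule to the last. For $|u|\le3$ and $\rho_1\le t\le\rho$ this gives
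$$\max_{0\le k\le3}\|\nabla_u^k\psi\|\le Ct^{j-2},\qquad|\partial_t\psi|+|\partial_t\nabla_u\psi|\le Ct^{j-3}.\tag{10}$$

Now $W_l(z)=d\,\chi(u)\psi(u,\rho_l)$, so the first bound in (10) proves part 1. The numerical bounds follow by taking $C_0$ large, since the constants in (10) do not depend on $C_0$.

For $l\ge2$, integrating the second bound gives
$$|\nabla(W_l-W_{l-1})|\le C\sqrt d\,(\rho_l^{j-2}-\rho_{l-1}^{j-2})=C\sigma_j/L\le C.$$
For $l=1$ the first bound gives the same conclusion. The $L^2$ bounds follow from (7). The overlap bound follows from $\int p\wedge q\ge(2\int p^2/q)^{-1}$.

By (9), $S_t$ is injective on $\{|u|\le2\}$, and its image contains $\{|y|\le1.9\}$. The pull-back formula is a change of variables. By part 1, the complement of the core has $\nu_l$-probability at most $e^{d/50}e^{-d/2}$.

Finally, with $t=\rho_l$, write points of $B$ as $\mu+t\Sigma^{1/2}y$. The density of $y$ is proportional to $e^{-dU(y)}$, where $U(y)=t^{-2}V(ty)$. Measure masses in units of $(2\pi/d)^{d/2}$. Since $U\ge c|y|^2$, the region $|y|>C_1$ has mass at most $e^{-d}$ for a suitable constant $C_1$. On $|y|\le C_1$ one has $U=|y|^2/2+\mathcal O(t)$. So the region $1.9\le|y|\le C_1$ has mass at most $e^{Ctd-0.4d}$, while the total mass is at least $e^{-Ctd}/2$. Taking $C_0$ large completes the proof. ∎

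The next lemma follows the isoperimetric approach of [2]. A cost quadratic in the Lipschitz constant is known for approximate sampling, up to logarithms, from [10]. To obtain a spectral gap, the smaller step sizes are used to release the chain from rare states at which large proposals are rejected.

**Lemma 2 (Within Temperature Mixing).** *If $c_1$ is small enough, the within temperature kernel at each level has spectral gap at least $c/(JL)^2$.*

*Proof.* Write $W=W_l$ and $\nu=\nu_l$. Fix $h=h_i$, let $P_h$ be the kernel with this step size, and put $b=\sqrt{1-h^2}$. Define the drift
$$D(z)=\mathbb E\,W(bz+h\xi)-W(z).$$
By Lemma 1 and a second order expansion in $h\xi$,
$$|\nabla D(z)|\le h^2\|\nabla W\|_\infty+\tfrac12h^2d\,\|\nabla^3W\|_\infty+|\nabla W(bz)-\nabla W(z)|\le Ch^2L.$$
The last step uses the fact that the third term vanishes for $|z|>6\sqrt d$. The same argument, one derivative lower, gives $|D|\le Ch^2L\sqrt d$.

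The proposal preserves $\gamma$, so $\gamma(D)=0$. Along the laws proportional to $e^{-xW}\gamma$, $0\le x\le1$, the mean of $D$ has derivative $-\operatorname{Cov}(D,W)$. By (7), it follows that $|\nu(D)|\le Ch^2L^2\le Cc_1^2$.

Put $k_i=L^{2^{i+1}-2}$ and $\mathcal B=\{D>1/20\}$. For small $c_1$, (7) gives
$$\nu(\mathcal B)\le\exp\{-c/(h^4L^2)\}=\exp(-c\,c_1^{-4}k_{i+1}).\tag{11}$$
If $i=J-1$, the uniform bound on $D$ shows that $\mathcal B$ is empty.

From any $z\notin\mathcal B$, the rejection probability is at most
$$\mathbb E(W(z')-W(z))_+\le1/20+ChL\le1/10.$$
Proposals from points within distance $h/2$ differ by at most $1/4$ in total variation. If both points lie outside $\mathcal B$, their transition laws therefore differ by less than $1/2$.

Let $\nu(E)=e^{-k}\le1/2$, and define
$$E_1=\{z\in E\setminus\mathcal B:P_h(z,E^c)<\tfrac14\},\qquad E_2=\{z\in E^c\setminus\mathcal B:P_h(z,E)<\tfrac14\}.$$
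These sets are at distance at least $h/2$. Let $E_3$ be the complement of their union. By reversibility,
$$\int_EP_h(z,E^c)\,\nu(dz)\ge\tfrac18\{\nu(E_3)-\nu(\mathcal B)\}.\tag{12}$$
If $\nu(E_1)\le\nu(E)/2$, then $\nu(E_3)\ge\nu(E)/2$. Otherwise apply (8) to $E_1$, using $\Phi'(x)\ge c\,\Phi(x)\sqrt{\log(1/\Phi(x))}$ for $x\le0$. In either case,
$$\nu(E_3)\ge c\,\nu(E)\min(1,h\sqrt k).$$

Choose the largest $i<J$ with $k_i\le2k$. This exists because $k_0=1$. Since $h_i\sqrt{k_i}=c_1/L$, it follows that $\nu(E_3)\ge c\,c_1\nu(E)/L$.

If $i<J-1$, then $k_{i+1}\ge\max(k,L^2)$, so (11) gives $\nu(\mathcal B)\le\nu(E_3)/2$ for small $c_1$. If $i=J-1$, then $\mathcal B$ is empty. The step $h_i$ is chosen with probability $1/J$, so by (12) the conductance is at least $c/(JL)$. ∎

**Lemma 3 (Accuracy of the Level Weights).** *If $C_2$ is large enough, then with probability at least $1-1/(100K)$, $\hat Z_l/Z_l\in[1/2,2]$ for all $l$.*

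*Proof.* Let $P_l$ be the lazy kernel at level $l$, and let $e_l$ be the relative error of the ratio estimated at that level. Given a large constant $b$, Lemmata 1 and 2 allow $C_2$ to be chosen with two properties. First, $P_l^n$ contracts mean-zero functions by $\eta=e^{-bL}$. Second, if the averaging block starts from $\nu_l$, then $\mathbb Ee_l=0$ and $\mathbb Ee_l^2\le1/(bL)$.

By Lemma 1, $\|\nu_{l-1}P_l^n-\nu_l\|_{TV}\le C\eta$. By induction, the state entering stage $l$ has law within $CL\eta$ of $\nu_{l-1}$, where $\nu_{-1}=\nu_0$. The state starting its averaging block has law within $CL\eta$ of $\nu_l$.

Let $\bar e_l$ be $e_l$ clipped to $[-1/2,1/2]$. Since $L\eta\le C/(bL)$,
$$\mathbb P(\bar e_l\ne e_l)+\mathbb E\bar e_l^2\le C/(bL).$$
Let $g(z)$ be the mean of $\bar e_l$ when the averaging block starts at $z$. Then $|g|\le1/2$ and $|\nu_l(g)|\le2/(bL)$. The conditional mean of $\bar e_l$ given the earlier stages is $P_l^ng(X)$, where $X$ is the entering state. By Cauchy–Schwarz and Lemma 1,
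$$\mathbb E|P_l^ng(X)|\le|\nu_l(g)|+\nu_{l-1}\big(|P_l^ng-\nu_l(g)|\big)+CL\eta\le C/(bL).$$

Apply Markov's inequality to the sum of the absolute conditional means and to $\sum_l\bar e_l^2$. Apply Doob's inequality to the martingale that remains after subtracting the conditional means. With probability at least $1-C/b$, no clipping occurs, $\sum_le_l^2\le1/4$, and every partial sum of the $e_l$ has modulus at most $1/4$. The result follows from $|\log(1+e)-e|\le e^2$ for $|e|\le1/2$. ∎

The last step is a decomposition argument in the manner of [14].

**Lemma 4 (Mixing Through the Schedule).** *If $\hat Z_{a,l}/Z_{a,l}\in[1/2,2]$ for all $a$ and $l$, the chain has spectral gap at least $cJ^{-2}L^{-4}$.*

*Proof.* Under the hypothesis, $\Pi(a,l)\asymp p_l\hat w_a$. Let $f\in L^2(\Pi)$ have Dirichlet form $\mathcal E$. Let $m_{a,l}$ and $v_{a,l}$ be the mean and variance of $f_{a,l}=f(a,l,\cdot)$ under $\nu_{a,l}$. Put
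$$I_{a,l}=\int(f_{a,l}-f_{a,l-1})^2\,d(\nu_{a,l}\wedge\nu_{a,l-1}).$$
The three types of move give, respectively,
$$\sum_{a,l}p_l\hat w_av_{a,l}\le CJ^2L^2\mathcal E,\qquad\frac1L\sum_{a,l}\hat w_aI_{a,l}\le C\mathcal E,\qquad\operatorname{Var}_{a\sim\hat w}(m_{a,0})\le C\mathcal E.\tag{13}$$
The first bound uses Lemma 2 and the third uses Jensen's inequality.

Since the overlaps are at least $c$,
$$(m_{a,l}-m_{a,l-1})^2\le C(v_{a,l}+v_{a,l-1}+I_{a,l}).$$
Cauchy–Schwarz along the schedule and (13) now give
$$\sum_a\hat w_a\max_l(m_{a,l}-m_{a,0})^2\le CJ^2L^4\mathcal E.$$
With $\bar m=\sum_a\hat w_am_{a,0}$, write
$$f-\bar m=(f-m_{a,l})+(m_{a,l}-m_{a,0})+(m_{a,0}-\bar m).$$
Since $\sum_lp_l\le3$, each term has squared $L^2(\Pi)$ norm at most $CJ^2L^4\mathcal E$. ∎

The cost of the set-up is immediate from Section 5. Lemmata 3 and 4 give the gap and the lower bounds on $\Pi(l=0)$ and $\Pi(l=L)$.

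Given $l=L$, the law (4) is proportional to $\zeta_{a,L}e^{-W_{a,L}}\gamma$. By Lemma 1, if $z$ is also conditioned to lie in the core, the output has exactly the law of $\pi$ conditioned on the images of the cores. Both conditioning events have probability at least $1-Ce^{-cd}$, by Lemma 1 and (A2). This proves Theorem 1. ∎

### 9.2 Lemmata for the Lower Bounds

Fix a degree $p\ge2$ and put $q=\min(p,s)$. Constants in this section may depend on $p$, which will be bounded in terms of $s$ and $A$. Let $r=1/3$ if $p\le s$, and $r=\rho$ otherwise.

Take mode points at mutual distance at least $4$, with $\mu_1=0$. For a homogeneous polynomial $G$ of degree $p$ and a number $m_0\in[1/2,e^d]$, define
$$H_G(x)=\min_a\Big\{\tfrac12|x-\mu_a|^2+\mathbf 1_{\{a=1\}}\frac{\log m_0}{\beta}\Big\}+\frac1\beta\,G(x/\rho)\,\chi(x/r),$$
$$Y=\int_{|z|\le2\sqrt d}e^{-G(z/\sqrt d)}\,\gamma(dz).$$
The *transcript* of an algorithm consists of its random seed, its queries and their answers. On inadmissible inputs the algorithm is stopped when its budget is spent.

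**Lemma 5 (Reduction to Testing).** *There is a constant $\kappa_0>0$ with the following property. Let $\mathbb P_0$ and $\mathbb P_1$ be laws for $G$, put $m_i=\mathbb E_iY$, and suppose that:*

- *(a) under each law, $\sup_{|u|\le1}|G(u)|\le\kappa_0\sqrt d\,\sigma_q$ with probability at least $0.99$;*
- *(b) $\operatorname{Var}_iY\le\epsilon^2m_i^2/100$ for $i=0,1$;*
- *(c) $1/2\le m_0\le e^d$ and $m_1\ge e^{30K\epsilon}m_0$.*

*Then, for any successful algorithm run on $H_G$, the Kullback–Leibler divergence of the transcript under $\mathbb P_1$ from that under $\mathbb P_0$ is at least $1/8$.*

*Proof.* Note that $\sqrt d\,\sigma_q/\beta=\rho^q$. On the event in (a), the $k$th derivative of the last term of $H_G$ has norm at most
$$C\kappa_0\rho^{q-p}r^{p-k}\le C\kappa_0,\qquad2\le k\le s.$$
This term is supported in $B_1$, and it vanishes at $0$ together with its gradient. So (A1) holds for small $\kappa_0$. Assumption (A2) follows by comparing the Gaussian tails with the mass of $B_2$.

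The same term is bounded in modulus by $C\kappa_0|x|^2$, and it equals $\beta^{-1}G(x/\rho)$ for $|x|\le2\rho$. In units of $(2\pi/\beta)^{d/2}$, the mass of $B_1$ is therefore $Y/m_0+\mathcal O(e^{-cd})$. Hence
$$w_1=f(Y/m_0)+\mathcal O(e^{-cd}),\qquad f(y)=\frac y{y+K-1}.$$

By (b), (c) and Chebyshev's inequality, $Y/m_0\le1+\epsilon$ under $\mathbb P_0$ and $Y/m_0\ge1+20K\epsilon$ under $\mathbb P_1$, each with probability at least $0.99$. Since $f$ is increasing and $f'\ge2/(9K)$ on $[0,2]$, the two resulting ranges for $w_1$ are more than $3\epsilon$ apart.

The algorithm therefore identifies either law with probability at least $2/3-0.02$. The two transcript laws are at total variation distance at least $1/4$, and Pinsker's inequality finishes the proof. ∎

Two more standard facts are needed. By a net argument, a tensor of fixed order, with sides at most $d$ and independent standard Gaussian entries, has operator norm at most $C\sqrt d$ with probability at least $0.99$.

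Also, let $\omega$ be a coordinate of a uniform point on the unit sphere of $\mathbb R^n$. The even moments of $\sqrt n\,\omega$ are at most those of a standard Gaussian. In particular $\mathbb Ee^{n\omega^2/4}\le\sqrt2$.

The concentration of $Y$ below is proved by the second moment method, as for high-temperature spin glasses, cf. [1].

**Lemma 6 (Hiding the Weight in a Variance).** *For each fixed $p\ge2$,*
$$N_0(\epsilon)\ge c\min\{d^p,\ \sigma_q^4\epsilon^{-2}\}.$$

*Proof.* Let $n=\lfloor d/p\rfloor$. Let $u_{(1)},\dots,u_{(p)}$ be disjoint blocks of $n$ coordinates of $u$. Put
$$\phi(u)=u_{(1)}\otimes\dots\otimes u_{(p)},\qquad G(u)=\langle\Theta,\phi(u)\rangle,\qquad\Theta\sim N(0,vI).$$
Under $\mathbb P_i$ take $v=v_i$, where
$$v_0=\min\{\kappa^2\sigma_q^2,\ \kappa\epsilon d^{p/2}\},\qquad v_1=v_0+C_3\epsilon.$$
Here $\kappa$ is a small constant and $C_3$ is a large one. It suffices to prove $N_0(\epsilon)\ge c(v_0/\epsilon)^2$. At least one query is always needed, so one may assume $v_1\le2v_0$. Condition (a) then holds for small $\kappa$.

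*The mean.* With $u=z/\sqrt d$,
$$m(v):=\mathbb EY=\int_{|u|\le2}e^{v|\phi(u)|^2/2}\,\gamma(dz).$$
This lies in $[1/2,e^d]$, because $|\phi|^2\le4^p$ and $v\le2\kappa^2d$. The function $\log m$ is convex. Its derivative at $0$ is at least $c$, because each $|u_{(i)}|^2$ concentrates at $1/p$ under $\gamma$. So (c) holds for large $C_3$.

*The variance.* Let $u,u'$ be independent draws from the normalised integrand of $m(v)$. Then
$$\mathbb EY^2/m(v)^2=\mathbb E\exp\{v\langle\phi(u),\phi(u')\rangle\}.$$
The law of $u$ is invariant under separate rotations of the blocks. The inner product is therefore $X=\omega_1\cdots\omega_p$ times an independent factor in $[0,4^p]$, where the $\omega_i$ are independent spherical coordinates in dimension $n$.

The variable $X$ is symmetric, $\mathbb EX^4\le Cd^{-2p}$, and $2|X|\le\omega_1^2+\omega_2^2$. For small $\kappa$ one has $4^pv\le n/4$. Thus
$$\frac{\operatorname{Var}Y}{m(v)^2}\le\mathbb E\cosh(4^pvX)-1\le Cv^2(\mathbb EX^4)^{1/2}\big(\mathbb Ee^{2\cdot4^pv|X|}\big)^{1/2}\le\frac{Cv^2}{d^p}\le C\kappa^2\epsilon^2.$$
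This gives (b).

*The information.* An evaluation of $H_G$ reveals one known linear functional of $\Theta$. Condition on the seed and the previous answers. The projection of $\Theta$ onto the span of the previous functionals is then known. By induction on the number of queries, the orthogonal component is still centred Gaussian, with covariance $v$ times the identity on that subspace.

So the next answer has law $N(b,vb')$, where $b$ and $b'\ge0$ depend on the past but not on $v$. It contributes at most
$$\frac12\Big(\frac{v_1}{v_0}-1-\log\frac{v_1}{v_0}\Big)\le\frac{C_3^2\epsilon^2}{4v_0^2}$$
to the divergence. The chain rule and Lemma 5 complete the proof. ∎

The gradient bound embeds a trace estimation problem, cf. [16], and uses the Gaussian conditioning argument familiar from [20].

**Lemma 7 (Hiding the Weight in a Trace).** *$N_1(\epsilon)\ge c\sigma_s^2\epsilon^{-2}$.*

*Proof.* Fix an integer $k\ge\max(s,2A+1)$ and let $p=2k$. Put $\phi(u)=u^{\otimes k}$ and $v=\kappa^2\sigma_s^2$. With $\Gamma$ a $d^k\times d^k$ matrix of independent standard Gaussians, take
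$$G(u)=\phi(u)^\top\Theta\,\phi(u),\qquad\Theta=\sqrt v\,\Gamma-\theta I.$$
Let $\theta=0$ under $\mathbb P_0$ and $\theta=C_3\epsilon$ under $\mathbb P_1$. One may assume $C_3\epsilon\le\sqrt v$, since otherwise the claim is trivial. Then (a) holds for small $\kappa$.

The mean is
$$m(\theta)=\int_{|u|\le2}\exp\big(\tfrac v2|u|^{4k}+\theta|u|^{2k}\big)\gamma(dz).$$
Its logarithmic derivative is the mean of $|u|^{2k}$ under a tilt that increases with $|u|$. This is at least the untilted mean, which is at least $c$. So (c) holds for large $C_3$.

The tilted law is rotation invariant. With $\omega$ a spherical coordinate in dimension $d$, the inequality $e^x-1\le xe^x$ and Cauchy–Schwarz give
$$\operatorname{Var}Y/m(\theta)^2\le\mathbb E\exp(16^kv\omega^{2k})-1\le Cvd^{-k}\le C\kappa^2\epsilon^2.$$
This is (b).

The value and gradient of $H_G$ at $x$ are determined by $\Theta\phi$ and $\Theta^\top\phi$, where $\phi=\phi(x/\rho)$. Give the algorithm both of these vectors. Let $E$ be the span of the earlier vectors $\phi$. By induction, given the past, the only unknown part of $\Theta$ is its compression to $E^\perp$. This compression has the law of $\sqrt v\,\Gamma'-\theta I$, where $\Gamma'$ is a standard Gaussian matrix.

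In a suitable orthonormal basis, a new query reveals at most one row and the matching column of the compression. Only their diagonal entry, which is $N(-\theta,v)$, depends on $\theta$. Each query thus contributes at most $C_3^2\epsilon^2/(2v)$ to the divergence, and Lemma 5 applies. ∎

### 9.3 Proofs of Theorem 2 and Corollary 1

**Upper bound in Theorem 2.** Suppose the set-up succeeds. The initial law is $\Pi(\cdot\mid l=0)$, whose density with respect to $\Pi$ is at most $C$. By Theorem 1, the empirical frequency of any event over $n$ steps has mean squared error at most $CJ^2L^4/n$.

Take $n=\lceil CJ^2L^4\epsilon^{-2}\rceil$, and estimate $w_a$ by the fraction of outputs that lie in $B_a$. Since $\Pi(l=L)\ge c$ and $Ce^{-cd}\le\epsilon/2$, Chebyshev's inequality shows that this algorithm succeeds.

For $\delta\ge0$ one has $\sigma_j\ge\sigma_s\ge d^{\delta/2}$. Hence $L\asymp\sigma_j$. The factor $J$ is bounded if $\delta>0$, and is $\mathcal O(\log\log d)$ if $\delta=0$.

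**Lower bound in Theorem 2.** Put $x_j=\sigma_j^4\epsilon^{-2}$, so that $x_2\ge d^2$. Lemma 6 gives
$$N_0(\epsilon)\ge c\min(d^p,x_p),\qquad2\le p<s.$$
Applied with $p\ge\max(s,2+2A)$, it also gives $N_0(\epsilon)\ge cx_s$.

Let $j$ be the least index in $\{3,\dots,s-1\}$ with $x_j\le d^j$, and let $j=s$ if there is none. Then $N_0(\epsilon)\ge cx_j$. Also $x_{j-1}\ge d^{j-1}$, so $N_0(\epsilon)\ge cd^{j-1}$. Together these give $N_0(\epsilon)\ge c(d^{j-1}+x_j)$, as required. ∎

**Proof of Corollary 1.** One may assume $m\le\sqrt d$. Put $\epsilon=d^{-A-s}$, run the procedure, and suppose that it returns an $\alpha$-efficient ladder.

Take $j=s$ and choose the mesh in Section 5 for the coldest $\beta_i'$. The proofs of Lemma 2 and of parts 1 and 3 of Lemma 1 then apply at every $\beta_i'$, with the same $L$. Up to exponentially small error, each $\pi_{a,i}$ can therefore be sampled by a chain with relaxation time $C\sigma_s^2$. Started from $\gamma$, this chain is within $e^{-d}$ of stationarity after $Cd^2$ steps. Only polynomially many steps are used below, so these errors are negligible.

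Fix $a$ and $i$. Let $\tilde p$ and $\tilde q$ be the unnormalised densities of $p=(g_{a,i})_\#\pi_{a,i-1}$ and $q=\pi_{a,i}$, with integrals $Z_p$ and $Z_q$. Bennett's identity, [6], states that for every $t>0$,
$$\frac{Z_q}{Z_p}=\frac{t\,U_1(t)}{U_2(t)},\qquad U_1(t)=\mathbb E_p\Big[1\wedge\frac{\tilde q}{t\tilde p}\Big],\qquad U_2(t)=\mathbb E_q\Big[1\wedge\frac{t\tilde p}{\tilde q}\Big].$$
At $t=Z_q/Z_p$ both expectations equal the overlap, which is at least $\alpha$.

Both integrands are monotone $[0,1]$-valued functions of $\tilde q/\tilde p$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $d$ independent draws from each of $p$ and $q$ estimate $U_1$ and $U_2$ to within $\alpha/4$, uniformly in $t$, except with exponentially small probability. This locates a $t$ with $U_1(t),U_2(t)\ge\alpha/2$.

Now estimate each of these expectations by an independent run of length $C_4m\sigma_s^2\epsilon^{-2}$. Each estimate has relative variance at most $C\epsilon^2/(C_4m)$. For large $C_4$, the products along the ladder of the numerator estimates, and of the denominator estimates, have relative variance at most $C\epsilon^2/C_4$. This gives every integral $\int_{B_a}e^{-\beta H}$ to relative error $\epsilon/3$ with probability at least $0.9$, and hence a successful algorithm.

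Comparing its cost with the bound $N_0(\epsilon)\ge cx_s$, applied with accuracy exponent $A+s$, gives
$$d^A+Cd^{s+1}+Cm^2\sigma_s^2\epsilon^{-2}\ge c\,\sigma_s^4\epsilon^{-2}.$$
The first two terms are negligible, and so $m\ge c\sigma_s$. ∎
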